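# SHARP COMPLEXITY EXPONENTS FOR THE DETERMINISTIC COMPUTATION OF STATIONARY FRONTS IN NONCONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the objectives and their gradients are needed to find an $\varepsilon$-stationary point of every weighted sum of $m$ nonconvex functions on a closed convex set. The gradients are assumed to be Lipschitz continuous, and the values and gradients to be bounded on the union of the initial sublevel sets. For deterministic methods, fixed $m$ and an unrestricted number of variables, we prove that the worst-case complexity is $\Theta(\varepsilon^{-2})$ for $m=2$ and $\Theta(\varepsilon^{-(m-1)})$ for $m\ge4$. For $m=3$ it lies between constant multiples of $\varepsilon^{-2}\log(1/\varepsilon)$ and $\varepsilon^{-2}\log^2(1/\varepsilon)$. The upper bounds are attained by a nonmonotone projected gradient method that chooses the order of the weights adaptively. Corresponding bounds are given for finite lists of weights.

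**Keywords.** Gradient method; Multiobjective optimization; Nonmonotone line search; Oracle complexity; Pareto front.

## 1. Introduction

We consider the multiobjective optimization problem

$$\min_{x\in C}F(x),\qquad F=(f_1,\dots,f_m)^T,\tag{1.1}$$

where $m\ge2$, the set $C\subseteq\mathbb R^n$ is closed and convex, and the functions $f_i$ are smooth but not necessarily convex.

The cost of finding one Pareto stationary point of (1.1) is well understood. The steepest descent method of [1] reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations [2], and this order is optimal [3, 4]. The nonmonotone line search of Zhang and Hager [5] was extended to (1.1) by Fazzio and Schuverdt [6] and by Zhao, Yao and Yao [7]; complexity bounds for nonmonotone methods are given in [8]. Each of these methods returns one point. Zhao, Yao and Yao close their paper by asking for nonmonotone techniques that find good Pareto fronts.

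Much less is known about the cost of a front. Bergou, Diouane and Kungurtsev [9] formalized the task as solving the weighted-sum problem for every weight in a grid, and analyzed Newton path following for strongly convex objectives. Related bounds for convex solution paths appear in [10, 11]. For nonconvex objectives, Lapucci, Mansueto and Pucci [12] proved an $O(\varepsilon^{-2m})$ iteration bound for front descent. Their criterion is the stationarity of an evolving nondominated list, so it is not directly comparable with that of [9].

We study the task of [9] without convexity: *for each weight in a given set, find an $\varepsilon$-stationary point of the corresponding weighted sum*. Covering all weights requires a grid of about $\varepsilon^{-(m-1)}$ points. Independent runs give the bound $O(\varepsilon^{-(m+1)})$, and a telescoping argument for warm starts along a path through the grid gives $O(\varepsilon^{-m})$. Path-following estimates are unavailable, because a branch of local minimizers can disappear under a small change of the weight.

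We show that the true exponent is $\max\{2,m-1\}$. Under assumptions (H1) and (H2) below, with $m$ and the problem constants fixed and $n$ unrestricted, the worst-case deterministic complexity has the following order (Theorem 4.2).

| Objectives | Lists of $K\le\varepsilon^{-(m-1)}$ weights | All weights |
|---|---|---|
| $m=2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $m=3$, lower bound | $\varepsilon^{-2}\log(2K)$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| $m=3$, upper bound | $\varepsilon^{-2}\log^2(2K)$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| $m\ge4$ | $\varepsilon^{-2}K^{(m-3)/(m-1)}$ | $\varepsilon^{-(m-1)}$ |

Thus, with three objectives, all the weights together cost only a polylogarithmic factor more than one weight, and some extra factor is unavoidable. With four or more objectives, a bounded average number of evaluations per point of the $\varepsilon$-grid suffices. We do not close the logarithmic gap for $m=3$, but it disappears when a fixed fraction of the list may be omitted.

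The upper bounds rest on a rule for choosing the next weight. Each unfinished weight has a price, and the method selects the weight for which the best known value plus the price is smallest. The prices solve a regularized form of the dual of a semi-discrete transport problem (cf. [13]). Their analysis adapts the leave-one-out stability argument of Bousquet and Elisseeff [14].

The lower bounds use the resisting oracle of Nemirovski and Yudin [15], chains of hidden coordinates as in [3], and smoothing of a maximum as in [16]. The logarithm for $m=3$ comes from the logarithmic growth of the Green function of the linearized Monge–Ampère operator in the plane (cf. [17]). We prove the form of this fact that we need.

Section 2 fixes the model and collects preliminary facts. Section 3 presents the algorithm and the properties of the prices. Section 4 proves the upper and lower bounds, and Section 5 concludes.

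## 2. Notations and Preliminary Results

All norms are Euclidean, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. Put $d=m-1$ and let $\mathbf B$ be the closed unit ball of $\mathbb R^d$. Weights and weighted sums are written as

$$\Sigma=\Big\{\lambda\in\mathbb R^d_+:\sum_{i=1}^d\lambda_i\le1\Big\}\subseteq\mathbf B,\qquad f_\lambda=f_m+\sum_{i=1}^d\lambda_i(f_i-f_m).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $m$ and on the fixed line search parameters.

Given $x_0\in C$, let $\mathcal L=\{x\in C: f_i(x)\le f_i(x_0)\text{ for some }i\}$. We assume the following for every $i$.

**(H1)** $f_i$ is continuously differentiable near $C$, and $\nabla f_i$ is $L$-Lipschitz on $C$.

**(H2)** $|f_i(x)-f_i(x_0)|\le\Delta$ and $\|\nabla f_i(x)\|\le2\sqrt{L\Delta}$ for all $x\in\mathcal L$.

Assumption (H2) holds for some $\Delta$ whenever $\mathcal L$ is bounded. Its first part implies $f_i\ge f_i(x_0)-\Delta$ on $C$. If $C=\mathbb R^n$, its second part is automatic, since $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$.

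**Definition 2.1.** For $x\in C$ and $\lambda\in\Sigma$, define $s_\lambda(x)\ge0$ by

$$-\frac{s_\lambda(x)^2}{2L}=\min_{v\in C-x}\Big\{\langle\nabla f_\lambda(x),v\rangle+\frac L2\|v\|^2\Big\},\tag{2.1}$$

and let $v_\lambda(x)$ be the minimizer. The point $x$ is *$\varepsilon$-stationary for $\lambda$* if $s_\lambda(x)\le\varepsilon$. An *$\varepsilon$-stationary front* over $\Lambda\subseteq\Sigma$ assigns such a point to each $\lambda\in\Lambda$.

If $C=\mathbb R^n$, then $s_\lambda=\|\nabla f_\lambda\|$. By the minimax theorem, $x$ is Pareto stationary if and only if $s_\lambda(x)=0$ for some $\lambda$. A stationary front therefore represents every prescribed trade-off by an approximately Pareto stationary point. It need not approximate the whole stationary set, and its points need not be globally optimal or mutually nondominated.

An *evaluation* at $x\in C$ returns $F(x)$ and its Jacobian. A method is given $C,x_0,\Lambda,L,\Delta,\varepsilon$, and only its evaluations are counted. By rescaling $F$ and $x$, the last three parameters matter only through

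$$E=L\Delta/\varepsilon^2.$$

**Definition 2.2.** For $K\in\{1,2,\dots,\infty\}$, let $N_m(K,E)$ be the least $N$ with the following property. For all $n$, $C$, $x_0$ and all $\Lambda\subseteq\Sigma$ with at most $K$ elements, some deterministic method finds an $\varepsilon$-stationary front over $\Lambda$ within $N$ evaluations, for every $F$ satisfying (H1) and (H2). The value $K=\infty$ allows $\Lambda=\Sigma$.

Except in the lower bound construction, we normalize $L=\Delta=1$ and $F(x_0)=0$.

**Proposition 2.1.** *For $x\in\mathcal L$ and $\lambda,z\in\Sigma$, one has $s_\lambda(x)\le s_z(x)+4\sqrt d\,\|\lambda-z\|$.*

*Proof.* Write $s=s_z(x)$, $v=v_z(x)$ and $a=\|\nabla f_\lambda(x)-\nabla f_z(x)\|$. Strong convexity in (2.1) gives $\|v\|\le s$ and, for all $v'\in C-x$,

$$\langle\nabla f_\lambda(x),v'\rangle+\tfrac12\|v'\|^2\ge-\tfrac12s^2+\tfrac12\|v'-v\|^2-a(s+\|v'-v\|)\ge-\tfrac12(s+a)^2.$$

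By (H2), $a\le4\sqrt d\|\lambda-z\|$. □

The next two facts are used only for the lower bounds.

**Proposition 2.2.** *Let $G=\max_{\iota\in I}q_\iota$ on a Euclidean space, where $I$ is compact, $q_\iota(y)$ and $\nabla q_\iota(y)$ are continuous in $(\iota,y)$, and each $q_\iota+\|\cdot\|^2$ is convex. Then*

$$h(x)=\min_y\{G(y)+2\|x-y\|^2\}$$

*has a $4$-Lipschitz gradient. The minimizer $y$, called the proximal point of $x$, is unique. Moreover, $\nabla h(x)=4(x-y)$ is a convex combination of gradients $\nabla q_\iota(y)$ with $q_\iota(y)=G(y)$.*

*Proof.* The function $\widetilde G=G+2\|\cdot\|^2$ is $2$-strongly convex, and $h(x)=2\|x\|^2-\widetilde G^*(4x)$. The subtracted function is convex with an $8$-Lipschitz gradient, which gives the first assertion. The rest follows from $y=\nabla\widetilde G^*(4x)$ and the formula for the subdifferential of a maximum [18]. □

**Proposition 2.3** ([19]; see also [20]). *Let $\mathcal D$ be a closed disc and let $\varrho\in C^\infty(\mathcal D)$ be positive. There is a unique convex $\omega\in C^\infty(\mathcal D)$ with $\det\nabla^2\omega=\varrho$ in $\mathcal D$ and $\omega=0$ on $\partial\mathcal D$. If $\varrho'\le\varrho$, the corresponding solutions satisfy $\omega'\ge\omega$.*

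## 3. The Algorithm and Properties

Each weight is treated by the method of [7], applied to a single weighted sum. Fix $\gamma\in(0,1)$ and $\eta_{\max}\in[0,1)$.

**Algorithm 3.1** (one weight $z$, starting point $y_0\in C$).

**Step 1.** Set $R_0=f_z(y_0)$, $Q_0=1$ and $j=0$.

**Step 2.** If $s_z(y_j)\le\varepsilon$, return $y_j$. Otherwise put $v_j=v_z(y_j)$.

**Step 3.** Let $t_j$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$f_z(y_j+tv_j)\le R_j+t\langle\nabla f_z(y_j),v_j\rangle+\frac{\gamma t}2\|v_j\|^2,$$

and set $y_{j+1}=y_j+t_jv_j$.

**Step 4.** Choose $\eta_j\in[0,\eta_{\max}]$. Set $Q_{j+1}=\eta_jQ_j+1$ and $R_{j+1}=(\eta_jQ_jR_j+f_z(y_{j+1}))/Q_{j+1}$. Increase $j$ by one and go to Step 2.

**Lemma 3.1.** *Algorithm 3.1 returns a point $y$ with $f_z(y)\le f_z(y_0)$. Apart from the evaluation at $y_0$, it uses $\lesssim\varepsilon^{-2}(f_z(y_0)-f_z(y))$ evaluations.*

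*Proof.* We follow [5, 7]. Suppose that $f_z(y_j)\le R_j$ and $s_z(y_j)>\varepsilon$. By (H1), every $t\le\gamma$ passes the test. Hence $t_j\ge\gamma/2$, the number of trials is bounded, and (2.1) gives $f_z(y_{j+1})\le R_j-\gamma\varepsilon^2/4$. Since $1\le Q_{j+1}\le(1-\eta_{\max})^{-1}$,

$$f_z(y_{j+1})\le R_{j+1}\le R_j-(1-\eta_{\max})\gamma\varepsilon^2/4.$$

The result follows by induction, because $f_z$ is bounded below on $C$. □

It is therefore enough to keep the sum of the decreases over all runs small. For this purpose we define prices when $d\ge2$.

Let $\mathcal G$ be the convex set of all differentiable convex functions $g:\mathbb R^d\to\mathbb R$ such that $\|\nabla g\|\le1$ and $\nabla g$ is $1$-Lipschitz. Put

$$g^\sharp(\lambda)=\max_y\big\{g(y)-\tfrac12\|y-\lambda\|^2\big\}.$$

A maximizer satisfies $\|y-\lambda\|=\|\nabla g(y)\|\le1$. Consequently,

$$\max_{\mathbf B}|g_1^\sharp-g_2^\sharp|\le\max_{2\mathbf B}|g_1-g_2|\qquad(g_1,g_2\in\mathcal G).\tag{3.1}$$

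Let $S$ be the boundary of $3\mathbf B$, with surface area $|S|$. For a nonempty finite set $U\subseteq\mathbf B$, define

$$J_U(g)=\frac12\int_{3\mathbf B}\|\nabla g\|^2-\int_Sg+\frac{|S|}{|U|}\sum_{z\in U}g^\sharp(z).\tag{3.2}$$

This functional does not involve $F$, and it is unchanged when a constant is added to $g$.

**Lemma 3.2.** *$J_U$ has a minimizer $g_U\in\mathcal G$ with $g_U(0)=0$ such that the price function $W_U=g_U^\sharp$ satisfies $|W_U|\le3/2$ on $\mathbf B$ and*

$$\min_{z\in U}\{W_U(z)+\langle p,z\rangle\}\le W_U(\lambda)+\langle p,\lambda\rangle\qquad(p,\lambda\in\mathbf B).\tag{3.3}$$

*Proof.* The set $\{g\in\mathcal G:g(0)=0\}$ is compact for locally uniform convergence of functions and gradients. Hence $J_U$ has a minimizer $g$. Define

$$\psi(p)=\max_{z\in U}\{\langle p,z\rangle-g^\sharp(z)\},\qquad \hat g(y)=\max_{p\in\mathbf B}\big\{\langle p,y\rangle-\tfrac12\|p\|^2-\psi(p)\big\}.$$

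The function $\hat g$ is the conjugate of a $1$-strongly convex function with domain $\mathbf B$, so $\hat g\in\mathcal G$. Interchanging two maxima gives

$$\hat g^\sharp(\lambda)=\max_{p\in\mathbf B}\{\langle p,\lambda\rangle-\psi(p)\}.\tag{3.4}$$

In particular, $\hat g^\sharp\le g^\sharp$ on $U$.

We next show that $\hat g\ge g$. Fix $y$ and put $p=\nabla g(y)$. For each $z\in U$, convexity yields

$$g^\sharp(z)\ge g(z+p)-\tfrac12\|p\|^2\ge g(y)+\langle p,z-y\rangle+\tfrac12\|p\|^2.$$

Thus $\psi(p)\le\langle p,y\rangle-\frac12\|p\|^2-g(y)$, and so $\hat g(y)\ge g(y)$.

Now let $a=(g+\hat g)/2$ and $b=\hat g-g\ge0$. The function $a$ is convex, and its gradient is Lipschitz and bounded by one. The divergence theorem gives

$$\frac12\int_{3\mathbf B}\big(\|\nabla\hat g\|^2-\|\nabla g\|^2\big)=\int_Sb\,\partial_na-\int_{3\mathbf B}b\operatorname{div}\nabla a\le\int_Sb.$$

Therefore $J_U(\hat g)\le J_U(g)$, and we may take $g_U=\hat g-\hat g(0)$. By (3.4), for $p\in\mathbf B$,

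$$\hat g^\sharp(\lambda)+\langle p,\lambda\rangle\ge-\psi(-p)\ge\min_{z\in U}\{\hat g^\sharp(z)+\langle p,z\rangle\},$$

which proves (3.3). Finally, $|g_U(y)|\le\|y\|$ implies $-1\le W_U\le3/2$ on $\mathbf B$. □

We fix one such $g_U$ for each $U$. The next lemma shows that removing a weight barely changes the prices. No separation of the weights is required.

**Lemma 3.3.** *Let $d\ge2$, $|U|=k\ge2$, $z\in U$ and $U'=U\setminus\{z\}$. Then*

$$\max_{\mathbf B}|W_{U'}-W_U|\lesssim\tau_k:=\begin{cases}k^{-1}\log(2k),&d=2,\\ k^{-2/d},&d\ge3.\end{cases}$$

*Proof.* Put $b=g_{U'}-g_U$, $\tau=\max_{2\mathbf B}|b|$ and $\beta^2=\int_{3\mathbf B}\|\nabla b\|^2$. The last two terms of (3.2) are convex in $g$. Minimality therefore gives

$$J_U(g_{U'})-J_U(g_U)\ge\beta^2/2,\qquad J_{U'}(g_U)-J_{U'}(g_{U'})\ge\beta^2/2.$$

We add these inequalities. The left side becomes $|S|$ times the difference between the averages of $W_{U'}-W_U$ over $U$ and over $U'$. By (3.1),

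$$\beta^2\le2|S|\tau/k.\tag{3.5}$$

For $y\in2\mathbf B$ and $0<r\le1$, let $b_r(y)$ be the mean of $b$ over $y+r\mathbf B$. Since $b$ is a difference of two elements of $\mathcal G$, its first-order Taylor remainder on this ball is at most $r^2/2$ in absolute value. Thus $|b(y)-b_r(y)|\le r^2/2$. Differentiation with respect to the radius, Fubini's theorem and the Cauchy–Schwarz inequality give

$$|b_1(y)-b_r(y)|\lesssim\int_r^1t^{-d}\int_{y+t\mathbf B}\|\nabla b\|\,dt\lesssim\int_{\mathbf B}\frac{\|\nabla b(y+\xi)\|}{\max\{r,\|\xi\|\}^{d-1}}\,d\xi\lesssim\beta\sqrt{\kappa(r)},$$

where $\kappa(r)=\log(e/r)$ if $d=2$ and $\kappa(r)=r^{2-d}$ if $d\ge3$.

Also $\|\nabla b_1\|\lesssim\beta$ on $2\mathbf B$. Comparing $b(y)$ with $b(0)=0$ through these means, and using (3.5), we obtain

$$\tau\lesssim r^2+\beta\sqrt{\kappa(r)}\lesssim r^2+\sqrt{\tau\kappa(r)/k}.$$

Hence $\tau\lesssim r^2+\kappa(r)/k$. Take $r=k^{-1/d}$ and apply (3.1). □

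**Algorithm 3.2** (a finite list $Z\subseteq\Sigma$).

**Step 1.** Evaluate at $x_0$. Set $X=\{x_0\}$ and $U=Z$.

**Step 2.** If $d\ge2$, choose $(z,x)\in U\times X$ minimizing

$$f_z(x)+2\sqrt d\,W_U(z).\tag{3.6}$$

If $d=1$, choose $z=\min U$ and a point $x\in X$ minimizing $f_z$.

**Step 3.** Run Algorithm 3.1 for $z$ from $x$, and call its output $x_z$.

**Step 4.** Add $x_z$ to $X$ and remove $z$ from $U$. If $U=\emptyset$, stop. Otherwise go to Step 2.

Values and Jacobians at the points of $X$ are stored, so Step 2 needs no evaluation. Since $x_0\in X$, we have $f_z(x_z)\le f_z(x_0)$, and hence $X\subseteq\mathcal L$ throughout. Individual objectives may increase during a run.

## 4. Complexity Analysis

### 4.1. The upper bound

Put $\Gamma_1(K)=1$, $\Gamma_2(K)=\log^2(2K)$, and $\Gamma_d(K)=K^{1-2/d}$ for $d\ge3$.

**Theorem 4.1.** *Assume (H1) and (H2) with $L=\Delta=1$, and let $0<\varepsilon\le1$. For any list $Z$ of $K$ weights, Algorithm 3.2 finds an $\varepsilon$-stationary front over $Z$ with $\lesssim\varepsilon^{-2}\Gamma_d(K)$ evaluations.*

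*If $d=2$ and the algorithm is halted once at most $\theta K$ weights remain, where $0<\theta<1$, it uses $\lesssim\varepsilon^{-2}\log(2K)\log(2/\theta)$ evaluations.*

*Proof.* Let $D_k=f_z(x)-f_z(x_z)\in[0,1]$ be the decrease in the run made when $|U|=k$. By Lemma 3.1, it suffices to bound $\sum_kD_k$. For a point of $\mathcal L$, the value of $f_\lambda$ is affine in $\lambda$, with slope of norm at most $2\sqrt d$.

Let $d\ge2$, and let $\Omega_k$ be the minimum of (3.6) when $|U|=k$. Then $|\Omega_k|\le1+3\sqrt d$. For $k\ge2$, let $z$ be the selected weight and $U'=U\setminus\{z\}$. The point $x_z$ is available at the next step, so (3.3) for $U'$ gives

$$\begin{aligned}\Omega_{k-1}&\le\min_{z'\in U'}\{f_{z'}(x_z)+2\sqrt d\,W_{U'}(z')\}\\&\le f_z(x_z)+2\sqrt d\,W_{U'}(z)\\&=\Omega_k-D_k+2\sqrt d\,\big(W_{U'}(z)-W_U(z)\big).\end{aligned}\tag{4.1}$$

Summing and using Lemma 3.3, we find that

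$$\sum_{k=l}^KD_k\lesssim1+\sum_{k=l}^K\tau_k\qquad(1\le l\le K).$$

The choices $l=1$ and $l=\lfloor\theta K\rfloor+1$ prove both assertions.

If $d=1$, let $z_1<\dots<z_K$ be the weights. For $j\ge2$, the decrease in the $j$th run is at most

$$f_{z_{j-1}}(x_{z_{j-1}})-f_{z_j}(x_{z_j})+2(z_j-z_{j-1}).$$

These terms telescope to a bounded sum. □

**Remark 4.1** (explicit prices for three objectives). Let $d=2$, and suppose that the weights are at mutual distance at least $\delta\in(0,1]$. With $r=\delta/(2K)$, one may use

$$W_U(\lambda)=\frac{13}{|U|}\sum_{z\in U}\log\max\{\|\lambda-z\|,r\}.$$

For $p\in\mathbf B$, the function $W_U+\langle p,\cdot\rangle$ is harmonic outside the discs $z+r\mathbf B$. It is larger on the boundary of $4\mathbf B$ than anywhere on $\mathbf B$, because $13\log3-4>13\log2+1$. Its minimum over $4\mathbf B$ is therefore attained on one of the discs, where it differs from its value at the center by at most $14/K$. So (3.3) holds up to $14/K$.

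On $\mathbf B$ we have $|W_U|\le13\log(2/r)$, and removing a weight changes $W_U$ by at most $13\log(2/r)/|U|$. The argument above now gives $\lesssim\varepsilon^{-2}\log(2K)\log(2K/\delta)$ evaluations. For a uniform grid this is the bound of Theorem 4.1.

**Remark 4.2** (other scalarizations). Inequality (4.1) uses only that $\lambda\mapsto f_\lambda(x_z)$ lies below its tangent plane at $z$. Let $\Phi(\lambda,x)$ be any smooth family on $\Sigma\times C$ for which $|\Phi|$, $\|\nabla_\lambda\Phi\|$ and the Lipschitz constants of $\nabla_\lambda\Phi(\cdot,x)$ and $\nabla_x\Phi(\lambda,\cdot)$ are at most one. The proof applies to $f_\lambda(x)=\Phi(\lambda,x)-\|\lambda\|^2/2$, which is concave in $\lambda$. Hence the bounds of Theorem 4.1 hold for every such family that is computable from $F(x)$. For bounded objectives with bounded gradients, this includes smoothed Chebyshev scalarizations, with constants depending on the smoothing.

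### 4.2. The lower bound

Fix $\varepsilon>0$ and put $\sigma=3\varepsilon$. Let $Z\subseteq\Sigma$ be a finite set whose points are at mutual distance at least $\delta\in(0,1]$. For an integer $T\ge1$, a *state* is a vector $\nu\in\{0,\dots,T\}^Z$. States are ordered componentwise, and $e_z$ denotes a coordinate vector.

**Definition 4.1.** A *ladder of height $T$* is a family of continuous convex functions $u_\nu:2\mathbf B\to[-7,7]$, indexed by the states, such that for some $H>0$:

(a) $u_\nu\le u_{\nu'}\le u_\nu+H$ whenever $\nu\le\nu'$;

(b) $u_{\nu+e_z}\ge u_\nu+5\sigma^2$ on $z+\frac\delta3\mathbf B$ whenever $\nu_z<T$;

(c) $10\sigma+2\sigma^{1/2}H^{1/4}\le\delta/3$.

We first show that a ladder forces $T$ evaluations per weight. We then construct ladders.

The variables are $p\in\mathbb R^d$ and $w=(w_{z,t})$, where $z\in Z$ and $1\le t\le T$. Call the index $(z,t)$ *pending* for $\nu$ if $t>\nu_z$, and put

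$$P_\nu(w)=\frac12\sum_{j\text{ pending for }\nu}(w_j-\sigma)_+^2,\qquad \ell_\nu(\lambda;p)=\langle\lambda,p\rangle-\frac12\|\lambda\|^2-u_\nu(\lambda).$$

For $\lambda\in2\mathbf B$, the *plain piece* with label $(\nu,\lambda)$ is the function $\ell_\nu(\lambda;p)-P_\nu(w)$. If $\|\lambda-z\|\le\delta/3$ for some $z\in Z$ with $\nu_z<T$, there is also a *marked piece* with this label. It is the plain piece plus the *bonus*

$$3\sigma^2-\sigma w_{z,\nu_z+1}-P_\nu(w).\tag{4.2}$$

The index $(z,\nu_z+1)$ is called its *pointer*.

A *chain* $\mathcal S$ is a finite sequence of states that starts at $0$ and increases by one coordinate vector at each step. Let $M_{\mathcal S}$ be the maximum of all pieces whose states lie in $\mathcal S$. Let $h_{\mathcal S}$ be the envelope, as in Proposition 2.2, of

$$G_{\mathcal S}(p,w)=M_{\mathcal S}(p,w)+\tfrac12\|w_-\|^2.$$

The proposition applies because $2P_\nu$ has a $2$-Lipschitz gradient. Every piece, and also $\frac12\|w_-\|^2$, is nonincreasing in each $w_j$.

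At a fixed point $(p,w)$ we suppress these arguments and write $M=M_{\mathcal S}(p,w)$. Let $\lambda_\nu$ maximize $\ell_\nu$ over $2\mathbf B$, with maximum value $g_\nu$. Then

$$\ell_\nu(\lambda)\le g_\nu-\tfrac12\|\lambda-\lambda_\nu\|^2,\qquad M\ge g_\nu-P_\nu\qquad(\nu\in\mathcal S).\tag{4.3}$$

Both $\ell_\nu$ and $P_\nu$ are nonincreasing along a chain.

**Lemma 4.1.** *Let $\mathcal S$ end at $\bar\nu$, and let $\bar\nu_z<T$. Then $\|\nabla h_{\mathcal S}(x)-(z,0)\|>\varepsilon$ for all $x$.*

*Proof.* Suppose that the inequality fails at $x$, and let $(p,w)$ be the proximal point of $x$. We regard the convex combination in Proposition 2.2 as a probability distribution on the active pieces, with random label $(\nu,\lambda)$. Then $\|\mathbb E\lambda-z\|\le\varepsilon$ and $\|\nabla_wh_{\mathcal S}(x)\|\le\varepsilon$.

All contributions to a $w$-derivative have the same sign. Hence $\|w_-\|\le\varepsilon$, and every bonus is at most $4\sigma^2$. We also have

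$$\mathbb P\big(\sqrt{2P_\nu}>r\big)\le\varepsilon/r\qquad(r>0).\tag{4.4}$$

To see this, let $\nu'$ be the last state of $\mathcal S$ with $\sqrt{2P_{\nu'}}>r$, if there is one. Each index pending for $\nu'$ is pending for all earlier states, so $\varepsilon\ge\mathbb P(\nu\le\nu')\sqrt{2P_{\nu'}}$.

By (4.4) with $r=\sigma$, there is a first state $\mu\in\mathcal S$ with $P_\mu\le\sigma^2/2$, and $\mathbb P(\nu\ge\mu)\ge2/3$. Call an active piece *late* if $\nu\ge\mu$. A late piece satisfies

$$\ell_\mu(\lambda)+4\sigma^2\ge M\ge g_\mu-\sigma^2/2.\tag{4.5}$$

It follows that $M\le g_\mu+4\sigma^2$, and that $\|\lambda-\lambda_\mu\|\le3\sigma$ for every late piece.

Consider an active piece with $\nu<\mu$. By (4.3), $\|\lambda-\lambda_\nu\|^2\le8\sigma^2$. Since $\ell_\nu(\lambda_\mu)\ge g_\mu$, we also get

$$\tfrac12\|\lambda_\nu-\lambda_\mu\|^2\le g_\nu-g_\mu\le\min\{H,P_\nu+4\sigma^2\}.$$

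Thus every active piece satisfies $\|\lambda-\lambda_\mu\|\le6\sigma+\sqrt{2\min\{H,P_\nu\}}$. Using (4.4) and $\min\{1,\varepsilon/r\}\le\sqrt{\varepsilon/r}$, we obtain

$$\|z-\lambda_\mu\|\le\varepsilon+6\sigma+\int_0^{\sqrt{2H}}\sqrt{\varepsilon/r}\,dr\le7\sigma+2\sigma^{1/2}H^{1/4}.$$

By (c), every late piece has $\|\lambda-z\|\le\delta/3$. Since $\nu_z\le\bar\nu_z<T$, the marked piece with its label exists. The inequality $P_\nu\le\sigma^2/2$ gives $w_{z,\nu_z+1}\le2\sigma$, so the bonus (4.2) is positive. Hence every late piece is marked.

If a late piece had $\nu_z>\mu_z$, then (a) and (b) would bound its value by $g_\mu-5\sigma^2+4\sigma^2$, contrary to (4.5). All late pieces therefore have the same pointer $j=(z,\mu_z+1)$. This gives $\partial h_{\mathcal S}(x)/\partial w_j\le-2\sigma/3=-2\varepsilon$, a contradiction. □

**Lemma 4.2.** *Let $\mathcal S$ end at $\bar\nu$, and suppose that all coordinates of $x$ pending for $\bar\nu$ vanish. Then:*

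*(i) for every chain $\mathcal S'$ extending $\mathcal S$, the functions $h_{\mathcal S'}$ and $h_{\mathcal S}$ have the same value and gradient at $x$;*

*(ii) at most one pending coordinate of $\nabla h_{\mathcal S}(x)$ is nonzero, and its index has the form $(z,\bar\nu_z+1)$.*

*Proof.* Let $y=(p,w)$ be the proximal point of $x$ for $G_{\mathcal S}$. For $j$ pending for $\bar\nu$, we have $4w_j=-\partial h_{\mathcal S}(x)/\partial w_j\ge0$. Then $4w_j\le\sigma+2(w_j-\sigma)_+$, and so $0\le w_j\le\sigma/2$. In particular, $P_\nu(w)=0$ for all $\nu\ge\bar\nu$.

(i) We compare the pieces with $\nu>\bar\nu$ to the old pieces at $y$. A new plain piece is at most the plain piece $(\bar\nu,\lambda)$. A new marked piece near $z$ with $\nu_z=\bar\nu_z$ is at most the marked piece $(\bar\nu,\lambda)$. If $\nu_z>\bar\nu_z$, its bonus is at most $3\sigma^2$, so by (b) it lies below the plain piece $(\bar\nu,\lambda)$. Thus $G_{\mathcal S'}(y)=G_{\mathcal S}(y)$. Since $G_{\mathcal S'}\ge G_{\mathcal S}$ everywhere, $y$ is also the proximal point for $G_{\mathcal S'}$.

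(ii) Only an active marked piece with pointer $j$ can contribute to the pending coordinate $j$. Its bonus lies in $[0,3\sigma^2]$, so $P_\nu\le3\sigma^2$. Let $(\nu,\lambda)$ and $(\nu',\lambda')$ label two active marked pieces with pending pointers, where $\nu\le\nu'$. Then

$$\min\{\ell_\nu(\lambda),\ell_\nu(\lambda')\}+3\sigma^2\ge M\ge g_\nu-3\sigma^2.$$

By (4.3), $\|\lambda-\lambda'\|\le2\sqrt{12}\,\sigma<\delta/3$. Both labels therefore belong to the same $z\in Z$. The only pending pointer for $z$ that occurs in $\mathcal S$ is $(z,\bar\nu_z+1)$. □

**Proposition 4.1.** *Suppose that a ladder of height $T$ exists. Let $n=d+3|Z|T$, $C=\mathbb R^n$ and $x_0=0$. Consider a deterministic method that makes at most $N<|Z|T$ evaluations and returns points $x_z$, $z\in Z$. There is an $F$ satisfying (H1) and (H2) with $L=4$ and $\Delta=60$ such that $s_z(x_z)\le\varepsilon$ holds for at most $N/T$ weights $z$.*

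*Proof.* Write points of $\mathbb R^n$ as $(p,\xi)$. We shall choose orthonormal vectors $a_j\in\mathbb R^{3|Z|T}$ and a chain $\mathcal S^*$ ending at $(T,\dots,T)$. We then set

$$h(p,\xi)=h_{\mathcal S^*}\big(p,(\langle a_j,\xi\rangle)_j\big),\qquad f_i=h-p_i\ \ (i\le d),\qquad f_m=h.$$

Thus $f_z=h-\langle z,p\rangle$.

Every such $F$ satisfies (H1) with $L=4$. The last state has no pending index, so $G_{\mathcal S^*}\ge2\|p\|-9$, and hence $h\ge2\|p\|-10$. Also $h(0)\le G_{\mathcal S^*}(0)\le10$. On $\mathcal L$ we have $h-\|p\|\le10$, so $\|p\|\le20$ and $-10\le f_i\le50$. Hence (H2) holds with $\Delta=60$.

We build the chain while the method runs, starting from the state $0$. At any time, $a_j$ has been chosen exactly for the indices that are not pending for the current state. Given a query, set its pending coordinates to zero and compute the value and gradient of $h_{\mathcal S}$ for the current chain $\mathcal S$. By Lemma 4.2(ii), the gradient involves at most one pending index $j=(z,\bar\nu_z+1)$. If it involves one, choose $a_j$ orthogonal to the earlier vectors and to the $\xi$-parts of all queries so far, including the present one, and extend the chain by $e_z$. This determines the answer.

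When the method stops, extend the chain arbitrarily to $\mathcal S^*$. Choose the remaining orthonormal vectors orthogonal to the $\xi$-parts of all queries and outputs; the dimension is large enough for this. By Lemma 4.2(i), all answers are correct for the resulting $F$. By the same lemma, the gradients at the outputs are those given by the chain at the stopping time.

Lemma 4.1 now shows that $s_z(x_z)\le\varepsilon$ requires $\bar\nu_z=T$ at that time. Since $\sum_z\bar\nu_z\le N$, the conclusion follows. □

It remains to construct ladders. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals one on $\frac13\mathbf B$ and is supported in the interior of $\frac12\mathbf B$. The functions $\chi_z=\chi((\cdot-z)/\delta)$, $z\in Z$, have disjoint supports.

**Lemma 4.3.** *There are constants $c_1\ge1$ and $\delta_0\in(0,1)$, depending only on $d$, with the following properties.*

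*(i) If $c_1\varepsilon\le\delta\le1$, there is a ladder of height $T\gtrsim\delta^2\varepsilon^{-2}$.*

*(ii) If $d=2$ and $c_1\sqrt\varepsilon\le\delta\le\delta_0$, there is a ladder of height $T\gtrsim\delta^2\varepsilon^{-2}\log(1/\delta)$.*

*Proof.* (i) Take $T=\lfloor c\delta^2/\sigma^2\rfloor$ and $u_\nu=\frac12\|\cdot\|^2+5\sigma^2\sum_z\nu_z\chi_z$. For small $c>0$, these functions are convex, take values in $[0,3]$, and satisfy (a) and (b) with $H=\delta^2$. For large $c_1$, condition (c) holds and $T\ge1$.

(ii) Let $T$ be arbitrary for now. By Proposition 2.3, let $\omega_\nu$ be the convex solution on $3\mathbf B$ of

$$\det\nabla^2\omega_\nu=\varrho_\nu:=2-\frac1T\sum_z\nu_z\chi_z\in[1,2],\qquad\omega_\nu=0\ \text{ on the boundary}.$$

These functions increase with $\nu$. Comparison with $(\|\lambda\|^2-9)/\sqrt2$ gives $-7\le\omega_\nu\le0$. For $\lambda\in2\mathbf B$, let $u_\nu(\lambda)$ be the mean of $\omega_\nu$ over $\lambda+\delta\mathbf B$. Then $u_\nu$ is convex, (a) holds with $H=7$, and (c) holds for large $c_1$.

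To verify (b), put $\nu'=\nu+e_z$ and $b=\omega_{\nu'}-\omega_\nu$. Let $A$ be the cofactor matrix of $\nabla^2\omega_{\nu'}$. It is positive definite and its rows are divergence free. The arithmetic–geometric mean inequality gives

$$-\operatorname{div}(A\nabla b)\ge2\sqrt{\varrho_\nu\varrho_{\nu'}}-2\varrho_{\nu'}\ge\frac{\chi_z}{2T}.\tag{4.6}$$

By the strong maximum principle, $b>0$ in the interior of $3\mathbf B$. Let $\varphi$ be Lipschitz, compactly supported in this interior, and equal to one on the support of $\chi_z$. Multiply (4.6) by $\varphi^2/b$, integrate by parts and complete the square. This gives

$$\frac1{2T}\int\frac{\chi_z}b\le\mathcal E(\varphi):=\int\langle A\nabla\varphi,\nabla\varphi\rangle.$$

By the Cauchy–Schwarz inequality,

$$\int\chi_zb\ge\frac{(\int\chi_z)^2}{2T\mathcal E(\varphi)}\gtrsim\frac{\delta^4}{T\mathcal E(\varphi)}.\tag{4.7}$$

We choose $\varphi$ as a function of

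$$\psi(\lambda)=\omega_{\nu'}(\lambda)-\omega_{\nu'}(z)-\langle\nabla\omega_{\nu'}(z),\lambda-z\rangle\ge0.$$

Convexity gives $\|\nabla\psi\|\le14$ on $2\mathbf B$, so $\psi\le7\delta$ on the support of $\chi_z$. We need two classical consequences of $\det\nabla^2\psi\ge1$, the first of which goes back to Alexandrov and Heinz (see [20]). We include the short arguments.

First, $\psi\ge t_0$ on the circle $\|\lambda-z\|=1/2$, for an absolute constant $t_0>0$. Choose orthonormal coordinates $\zeta$ centered at $z$ so that a given point of the circle is $(1/2,0)$, and let $t>0$ be the value of $\psi$ there. On $[0,1/2]^2$ we have $0\le\psi\le t+14\zeta_2$. With $I=[1/6,1/3]$, convexity gives $\int_I\psi_{11}\,d\zeta_1\le12(t+14\zeta_2)$. Since $\psi_{11}\psi_{22}\ge1$, the Cauchy–Schwarz inequality yields

$$28|I|\ge\int_0^{1/2}\!\!\int_I\psi_{22}\,d\zeta_1\,d\zeta_2\ge\int_0^{1/2}\frac{|I|^2\,d\zeta_2}{12(t+14\zeta_2)}.$$

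The last integral tends to infinity as $t\downarrow0$, which proves the claim. In particular, $\{\psi<t_0\}\subseteq z+\frac12\mathbf B$.

Second, $\{\psi<t\}$ has area at most $16\pi t$ for $0<t\le t_0$. By John's theorem, it contains an ellipse $\{q<1\}$ with at least a quarter of its area, where $q$ is a positive definite quadratic form in the displacement from the center. The function $\psi-2tq$ attains its maximum over the closed ellipse at an interior point. There, $1\le\det\nabla^2\psi\le4t^2\det\nabla^2q$. So the ellipse has area at most $4\pi t$.

For small $\delta$, take $\varphi=\Theta(\psi)$, where $\Theta=1$ on $[0,7\delta]$, $\Theta=0$ on $[t_0,\infty)$, and $\Theta(t)=\log(t_0/t)/\log(t_0/(7\delta))$ in between. We have $\operatorname{div}(A\nabla\psi)=2\varrho_{\nu'}\le4$. The coarea formula and the divergence theorem therefore give

$$\mathcal E(\varphi)=\int_{7\delta}^{t_0}\Theta'(t)^2\int_{\{\psi<t\}}\operatorname{div}(A\nabla\psi)\,d\lambda\,dt\le\frac{64\pi}{\log(t_0/(7\delta))}.$$

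If $\|\lambda-z\|\le\delta/3$, the disc $\lambda+\delta\mathbf B$ contains the support of $\chi_z$. For small $\delta_0$, (4.7) then implies

$$u_{\nu'}(\lambda)-u_\nu(\lambda)\ge\frac1{\pi\delta^2}\int\chi_zb\gtrsim\frac{\delta^2\log(1/\delta)}T.$$

Thus (b) holds for $T=\lfloor c\delta^2\sigma^{-2}\log(1/\delta)\rfloor$ with small $c>0$. This $T$ is at least one when $c_1$ is large. □

### 4.3. The complexity of a stationary front

**Theorem 4.2.** *For each $m\ge2$ there is a constant $E_0$ with the following property. Let $E=L\Delta/\varepsilon^2\ge E_0$, let $K\in\{1,2,\dots,\infty\}$, and put $K_*=\min\{K,E^{(m-1)/2}\}$. The deterministic complexity under (H1) and (H2) satisfies*

$$N_2(K,E)\asymp E,$$

$$E\log(2K_*)\lesssim N_3(K,E)\lesssim E\log^2(2K_*),$$

$$N_m(K,E)\asymp E\,K_*^{(m-3)/(m-1)}\qquad(m\ge4).$$

*In particular, $N_m(\infty,E)\asymp E^{(m-1)/2}$ for $m\ge4$.*

*Suppose that $m=3$, $K\le E$, and the method may omit at most a fixed fraction $\theta\in(0,1)$ of the list, of its own choosing. Then the complexity has exact order $E\log(2K)$, with constants depending on $\theta$.*

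*Proof.* For the upper bounds, normalize $L=\Delta=1$. Let $Z$ be a maximal subset of $\Lambda$ whose points are at mutual distance at least $\varepsilon/(8\sqrt d)$. Then $|Z|\lesssim K_*$. Run Algorithm 3.2 on $Z$ with tolerance $\varepsilon/2$, and assign to each $\lambda\in\Lambda$ the point $x_z$ of a nearest $z\in Z$. By Proposition 2.1, this is an $\varepsilon$-stationary front. Theorem 4.1 bounds its cost.

For the lower bounds, normalize $L=4$ and $\Delta=60$, so that $E=240\varepsilon^{-2}$. If $K^{-1/d}\le\delta\le1$, the grid $\Sigma\cap\delta\mathbb Z^d$ has a subset $Z$ with $\delta^{-d}\lesssim|Z|\le K$. By Proposition 4.1, a ladder of height $T$ for this set gives $N_m(K,E)\ge|Z|T$.

Lemma 4.3(i) with $\delta=1$ gives $N_m(K,E)\gtrsim E$ for every $m$. For $d\ge3$, the same lemma with $\delta=\max\{K^{-1/d},c_1\varepsilon\}$ gives

$$N_m(K,E)\gtrsim\varepsilon^{-2}\delta^{2-d}\asymp E\,K_*^{1-2/d}.$$

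For $d=2$, take $\delta=\max\{K^{-1/2},c_1\sqrt\varepsilon\}$. If $\delta>\delta_0$, then $K_*$ is bounded, and $N_3\gtrsim E$ suffices. Otherwise, Lemma 4.3(ii) gives

$$N_3(K,E)\gtrsim\varepsilon^{-2}\log(1/\delta)\gtrsim E\log(2K_*).$$

When a fraction $\theta$ may be omitted, Proposition 4.1 still forces $(1-\theta)|Z|T$ evaluations. The matching upper bound is the second assertion of Theorem 4.1, applied to the list itself. □

## 5. Conclusion

Under (H1) and (H2), the deterministic cost of finding an $\varepsilon$-stationary point for every weight has exponent $\max\{2,m-1\}$. Its order is determined exactly for $m=2$ and for all $m\ge4$, and within one logarithm for $m=3$. The nonmonotone method of [7] attains the upper bounds once its runs are scheduled by Algorithm 3.2.

Three questions remain. The first is the exact power of the logarithm for three objectives. The second is whether the lower bounds extend to randomized methods. The third concerns arithmetic cost, which we have not counted: Remark 4.1 gives closed-form prices for three objectives, and comparably simple prices of optimal order for $m\ge4$ would be useful.
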